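# Relating graphical frameworks approximately: totally positive models and sparse directed graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

An undirected or chain graph model has an equivalent directed acyclic model only under restrictive conditions, such as chordality. This paper shows that for totally positive (MTP₂) distributions no graphical condition is needed once a small error per variable is allowed. For fixed $\varepsilon>0$, every totally positive distribution on $n$ binary variables is within Kullback–Leibler divergence $\varepsilon n$ of a directed acyclic model in which each vertex has $(\log n)^{O(1)}$ parents. Nothing is assumed about degrees, clique sizes, interaction strengths, hidden variables or zero probabilities. A random ordering of the vertices suffices, so such a model can be learned in quasi-polynomial time without faithfulness. Without total positivity a linear number of parents can be necessary, even for positive undirected models of fixed degree.

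## 1 Introduction

Directed acyclic models with few parents are easy to store, evaluate and sample, so it is natural to ask which other models can be put in this form. Meek (1995), building on Frydenberg (1990), gives the conditions for equivalence. An undirected graph must be chordal, and a chain graph must have chordal components and no minimal complexes other than unshielded colliders. This paper asks the corresponding question about approximation. It answers it for totally positive distributions, the standard class of attractive models (Karlin and Rinott 1980; Fallat et al. 2017). The main result, Theorem 3, is that all of them are close to sparse directed models.

The closest earlier results need much more structure. Austin and Podder (2018) and Alpeev (2017) express the entropy of a Gibbs measure through local prediction along a random ordering. They work on graphs of bounded degree, under spatial mixing or uniqueness hypotheses. Austin (2019) approximates Gibbs measures by mixtures of product measures under a low-complexity hypothesis. Kyng and Sachdeva (2016) construct sparse approximate Cholesky factors of graph Laplacians, which can be read as a Gaussian analogue of the present result. For general totally positive weights, Liu and Yin (2026) give subexponential algorithms for sampling and counting. I know of no published result giving a sparse directed approximation for this whole class, which has $2^n-1$ free parameters.

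## 2 Notation and definitions

Let $V$ be a set of $n\ge3$ vertices and let $X$ have distribution $P$ on $\{0,1\}^V$. Write $|x|$ for the number of ones in $x$, and $\vee,\wedge$ for the coordinatewise maximum and minimum. Put
$$p_v(x_S)=P(X_v=1\mid X_S=x_S).$$
"Increasing" and "decreasing" are meant in the weak sense.

Logarithms are natural, $H$ is entropy and $KL$ is Kullback–Leibler divergence. For Bernoulli distributions these are written $h(a)$ and $kl(a,b)$. We use the standard bounds
$$2(a-b)^2\le kl(a,b)\le\frac{(a-b)^2}{b(1-b)},\qquad \min(a,1-a)\le h(a)\le2\sqrt a. \tag{1}$$

**Definition 1** *$P$ is totally positive if $P(x\vee x')P(x\wedge x')\ge P(x)P(x')$ for all $x,x'$.*

**Definition 2** *The deficiency of a directed acyclic graph $G$ for $P$ is*
$$\Delta(P,G)=\min_{Q\in Markov(G)}KL(P\|Q)=\sum_{v}H(X_v\mid X_{pa(v)})-H(X).$$

Here $Markov(G)$ is the set of distributions that factorize according to $G$, and $pa(v)$ is the set of parents of $v$. The minimum is attained by using the conditional probabilities of $P$. The *in-degree* of $G$ is $\max_v|pa(v)|$. The graph *agrees with* an ordering if parents precede their children.

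## 3 Totally positive models

Examples include Ising models with nonnegative couplings and arbitrary fields, random cluster models with $q\ge1$, and uniform distributions on the order ideals of a partial order. The hard-core model on a bipartite graph is another, once the states on one side are relabeled. Two known theorems are needed.

**Theorem 1 (Fortuin et al. 1971; Ahlswede and Daykin 1978; Karlin and Rinott 1980)** *Marginals and conditionals of a totally positive distribution are totally positive. Under such a distribution any two increasing functions have nonnegative covariance. If the distribution is strictly positive, then each $p_v(x_S)$ is increasing in $x_S$.*

The *total influence* of a Boolean function of independent fair bits is the expected number of bits whose reversal changes its value.

**Theorem 2 (Friedgut 1998)** *There is a constant $C_0$ such that a Boolean function of total influence at most $I$ agrees, with probability at least $1-\eta$, with a function of at most $\exp(C_0I/\eta)$ of its bits.*

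The plan is to generate $X$ from its values on a short initial segment of a random ordering, called the *seed*, and from independent thresholds. For a typical vertex $v$ we show four things.

- The seed matters only through one number (Lemma 3).
- That number can be estimated from a few observed variables (Lemma 5).
- Given the seed, only a few thresholds matter (Lemma 6).
- Those thresholds can be replaced by observed variables (Lemma 7).

### 3.1 Seeds and thresholds

For the rest of Section 3, $P$ is totally positive and
$$\kappa\le p_v(x_S)\le1-\kappa\qquad\text{for all }v\notin S\text{ and all }x_S, \tag{2}$$
where $0<\kappa\le1/2$. Fix an integer $M\ge2$ and put
$$\gamma=M^{-4},\qquad L=\gamma^{-2},\qquad k=\lceil\gamma^{-1}\log n\rceil,\qquad R=k^2\gamma^{-6}.$$
Assume also that
$$\gamma n\ge(R+1)^L. \tag{3}$$
Assumptions (2) and (3) are removed in Section 4.

Let $\pi=(v_1,\dots,v_n)$ be a uniformly random ordering and let $S_i=\{v_1,\dots,v_i\}$. Expectations include $\pi$ unless it is said to be fixed. The first lemma is the usual pinning argument (Montanari 2008; Raghavendra and Tan 2012).

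**Lemma 1** *There is an integer $m$ with $\gamma n/(2(R+1)^L)\le m\le\gamma n/(R+1)$ such that*
$$\mathbb E\,|p_{v_j}(X_{S_i})-p_{v_j}(X_{S_m})|\le\gamma\qquad\text{whenever }m\le i\le(R+1)m\text{ and }j>i.$$

Proof — Put $\sigma(i)=\mathbb E\,p_{v_n}(X_{S_i})^2$. This is increasing in $i$ and lies in $[0,1]$. By symmetry and orthogonality of martingale increments, the mean square of the difference in the lemma is $\sigma(i)-\sigma(m)$. Let $m_a=\lfloor\gamma n/(R+1)^L\rfloor(R+1)^a$. Some $a<L$ has $\sigma(m_{a+1})-\sigma(m_a)\le1/L=\gamma^2$. Take $m=m_a$. □

Fix this $m$ and put $\ell=Rm$. The *window* is $W=S_{m+\ell}\setminus S_m$, and the vertices after it are *late*. At most $\gamma n$ vertices are not late. A *seed* is a configuration on $S_m$, and a *random seed* has the distribution of $X_{S_m}$.

Let the *thresholds* $U_v$ be independent and uniform on $(0,1)$, and independent of the ordering and of all seeds. For a seed $y$, define $X^y$ to equal $y$ on $S_m$. For $v=v_i$ with $i>m$, define successively
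$$q^y_v=p_v(X^y_{S_{i-1}}),\qquad X^y_v=\mathbf 1\{U_v<q^y_v\}.$$
Then $X^y$ has distribution $P(\cdot\mid y)$. By Theorem 1, both $X^y_v$ and $q^y_v$ are decreasing functions of $U$. Graham and Grimmett (2006) used this encoding to transfer influence inequalities to monotonic measures. We write $\mathbb E_U$ for expectation over the thresholds alone.

More generally, a *process* is a random vector $Z$ with $Z_v=\mathbf 1\{U_v<a_v\}$. Here $a_v\in[0,1]$ is determined by earlier thresholds and by randomness independent of $U$, such as $\pi$ and the seeds. Its *cost* is
$$\Gamma(Z)=\sum_{i=1}^n\mathbb E\,kl\big(a_{v_i},\,p_{v_i}(Z_{S_{i-1}})\big)=\mathbb E[-\log P(Z)]-\sum_v\mathbb E\,h(a_v). \tag{4}$$
The two expressions agree by the chain rule for $P$.

The next lemma is the mechanism behind the transport proofs of the four functions theorem (Gozlan et al. 2021; Halikias et al. 2021).

**Lemma 2** *Costs are nonnegative. If $Z,Z'$ are processes, then so are $Z\vee Z'$ and $Z\wedge Z'$, and*
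$$\Gamma(Z\vee Z')+\Gamma(Z\wedge Z')\le\Gamma(Z)+\Gamma(Z').$$
*For a random seed $Y$, the vector $X^Y$ is a process of cost at most $m$.*

Proof — Nonnegativity follows from the first expression in (4). The maximum and minimum have probabilities $a_v\vee a'_v$ and $a_v\wedge a'_v$. The entropy terms on the two sides are therefore equal, and the remaining inequality is Definition 1. For $X^Y$, take $a_v=Y_v$ on $S_m$ and $a_v=q^Y_v$ elsewhere. Its cost is the entropy of the seed given $\pi$, which is at most $m\log2$. □

### 3.2 Comparing two seeds

For a fixed ordering and $v\notin S_m$, define
$$e_v(y,y')=\mathbb E_U|X^y_v-X^{y'}_v|-|p_v(y)-p_v(y')|\ \in[0,1].$$
This is the disagreement at $v$ beyond what the two marginal probabilities force.

**Lemma 3** *For independent random seeds $Y,Y'$,*
$$\mathbb E\sum_{v\ \mathrm{late}}e_v(Y,Y')\le10\gamma n.$$

Proof — Let $Z=X^Y\vee X^{Y'}$, so that $\Gamma(Z)\le2m$. Put $\lambda=m/(\gamma n)$. Let $P^\lambda(x)$ be proportional to $P(x)e^{\lambda|x|}$, with conditional probabilities $p^\lambda_v$.

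Since $-\log P^\lambda\le-\log P+\lambda n$, the cost of $Z$ computed with $P^\lambda$ in place of $P$ is at most $2m+m/\gamma$. So there is a nonrandom $i$, with $m\le i<m+\ell$, for which term $i+1$ of that cost is at most $(2+1/\gamma)/R\le2\gamma^2$.

Let $\mathcal F$ consist of the seeds, the vertices $v_1,\dots,v_i$, and their thresholds. Given $\mathcal F$, the vertex $v_{i+1}$ is uniform on $T=V\setminus S_i$. Hence (1) and Jensen's inequality give
$$\mathbb E\sum_{v\in T}\Big|p^\lambda_v(Z_{S_i})-\max\big(p_v(X^Y_{S_i}),\,p_v(X^{Y'}_{S_i})\big)\Big|\le\gamma n. \tag{5}$$

Let $\nu$ be the distribution of $Z_T$ given $\mathcal F$, and let $P'=P(\cdot\mid X_{S_i}=Z_{S_i})$. Conditioning also on the ordering and on earlier thresholds can only reduce entropy. Thus $\mathbb EH(\nu)\ge\sum_{j>i}\mathbb Eh(a_{v_j})$, where the $a_v$ are the probabilities of $Z$. It follows that $\mathbb E\,KL(\nu\|P')$ is at most the sum of the terms of (4) after the $i$th, and so at most $2m$.

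The Gibbs variational inequality, followed by convexity of the logarithmic moment generating function, gives
$$\lambda\,\mathbb E_\nu|Z_T|\le KL(\nu\|P')+\log\mathbb E_{P'}e^{\lambda|X_T|}\le KL(\nu\|P')+\lambda\sum_{v\in T}p^\lambda_v(Z_{S_i}).$$
Divide by $\lambda$ and take expectations. Using (5), and then Lemma 1 for each seed,
$$\mathbb E\sum_{v\in T}\big[Z_v-\max(p_v(Y),p_v(Y'))\big]\le2\gamma n+\gamma n+2\gamma n.$$
Because $|a-b|=2\max(a,b)-a-b$, the left side is half of $\mathbb E\sum_{v\in T}e_v(Y,Y')$. All the $e_v$ are nonnegative, and $T$ contains the late vertices. □

### 3.3 Recovering the effect of the seed

Take independent random seeds $Y^0,\dots,Y^k$ and put $X^s=X^{Y^s}$, all with the same thresholds. The *column* of $v$ is $(X^1_v,\dots,X^k_v)$. The next argument adapts an idea of Razborov (1992), who showed that a submodular complexity measure assigns only linear cost to a random Boolean function.

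**Lemma 4** *The expected number of distinct columns in $W$ is at most $5k\ell/\sqrt R$.*

Proof — We build many cheap processes and show that each new column adds to their cost.

Suppose $Z_0\ge\dots\ge Z_{s-1}$ and $Z$ are processes. *Inserting* $Z$ produces the $s+1$ processes
$$Z_0\vee Z,\qquad Z_j\vee(Z\wedge Z_{j-1})\quad(1\le j<s),\qquad Z\wedge Z_{s-1}.$$
Their total cost is at most $\Gamma(Z)+\sum_j\Gamma(Z_j)$. To see this, apply Lemma 2 first to $Z_0$ and $Z$. Then apply it in turn to $Z_j$ and $Z\wedge Z_{j-1}$, whose minimum is $Z\wedge Z_j$.

For $0\le j\le s\le k$, define a random function $f_{s,j}$ on $\{0,1\}^s$. It is 1 on strings of weight greater than $j$, is 0 on strings of weight less than $j$, and is an independent fair coin on each string of weight $j$. It is always increasing. Put
$$\bot=X^1\wedge\dots\wedge X^k,\qquad\top=X^1\vee\dots\vee X^k,\qquad Z^{s,j}=\bot\vee\big(\top\wedge f_{s,j}(X^1,\dots,X^s)\big),$$
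with $f_{s,j}$ applied at each vertex. Given the coins, $Z^{s,j}$ is formed from $X^1,\dots,X^k$ by maxima and minima, so it is a process.

Now $Z^{0,0}$ is $\bot$ or $\top$ according to a coin, so $\Gamma(Z^{0,0})\le km$ by Lemma 2. Also $Z^{s-1,0}\ge\dots\ge Z^{s-1,s-1}$. Insert $X^s$ in this list and index the results from 0 to $s$. The $j$th result uses $f_{s-1,j}$ where $X^s_v=0$ and $f_{s-1,j-1}$ where $X^s_v=1$, with the conventions $f_{s-1,-1}=1$ and $f_{s-1,s}=0$. This combined function has the distribution of $f_{s,j}$, so the result has the same cost as $Z^{s,j}$. By induction,
$$\sum_{j=0}^k\Gamma(Z^{k,j})\le2km. \tag{6}$$

Fix $v\in W$ and $1\le j<k$. Condition on the ordering, the seeds and the thresholds before $v$. Sort $q^{Y^1}_v,\dots,q^{Y^k}_v$ as $q_{(1)}\ge\dots\ge q_{(k)}$. The column of $v$ has weight $j$ with probability $q_{(j)}-q_{(j+1)}$, and in that case it is one particular string $c$.

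Let $\delta_{v,j}$ be the conditional probability that the column has weight $j$ and differs from all earlier columns. If $\delta_{v,j}>0$, the probability used by $Z^{k,j}$ at $v$ is
$$a_v=q_{(j+1)}+\delta_{v,j}f_{k,j}(c).$$
The coin $f_{k,j}(c)$ has not been used before, so it is independent of the earlier coordinates of $Z^{k,j}$. By (1), the conditional expectation of the corresponding term of (4) is at least $2\operatorname{Var}(a_v)=\delta_{v,j}^2/2$.

Thus (6) gives $\mathbb E\sum_{v,j}\delta_{v,j}^2\le4km$. By Cauchy–Schwarz, $\mathbb E\sum_{v,j}\delta_{v,j}\le2k\sqrt{m\ell}$. This bounds the expected number of nonconstant columns that first occur in $W$. There are at most $m+2$ other columns in $W$, and $m+2+2k\sqrt{m\ell}\le5k\ell/\sqrt R$. □

For a fixed ordering, $v\notin S_m$ and $\theta\in[0,1]$, define
$$\rho_v(\theta)=\min_{J,\phi}P\big(\phi(X_J)\ne\mathbf 1\{p_v(X_{S_m})>\theta\}\big),\qquad\bar\rho_v=\int_0^1\rho_v(\theta)\,d\theta.$$
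The minimum is over sets $J\subseteq W\setminus\{v\}$ with $|J|\le L$ and Boolean functions $\phi$.

**Lemma 5** *For every late position $j$, $\ \mathbb E\,\bar\rho_{v_j}\le22\sqrt\gamma$.*

Proof — We first treat vertices of the window. Partition $W$ into *classes* according to their columns. Let $b_v$ be the majority value of $X^0$ on the class of $v$, with ties resolved as 0.

Fix all the vectors $X^s$ and choose $w$ uniformly from $W$. The string $(X^0_w,\dots,X^k_w)$ has entropy at most $\log n$. The sum over $s$ of the entropy of $X^s_w$ given the other entries is no larger. By exchangeability of the seeds, the expected entropy of $X^0_w$ given its column is at most $\log n/(k+1)\le\gamma$. By (1), the expected number of $v\in W$ with $X^0_v\ne b_v$ is at most $\gamma\ell$.

Put $z_v=p_v(Y^0)-U_v$, and call $v\in W$ *bad* if $\mathbf 1\{z_v>0\}\ne b_v$. By Lemma 1, $X^0_v$ differs from $\mathbf 1\{z_v>0\}$ with probability at most $\gamma$ at each window position. So the expected number of bad vertices is at most $2\gamma\ell$.

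Divide each class by a fixed rule into *groups* of size $L$, leaving fewer than $L$ of its vertices over. By Lemma 4, the expected number left over is at most $5kL\ell/\sqrt R=5\gamma\ell$. The groups depend only on $\mathcal G=(\pi,U,Y^1,\dots,Y^k)$.

Generate $X^*$ from the seed $Y^0$ with fresh thresholds, and let $q^*_u$ be its successive conditional probabilities. Given $\mathcal G$, the vector $X^*$ has distribution $P$. For $v$ in a group $B$, guess that $z_v>0$ exactly when
$$\sum_{u\in B\setminus\{v\}}(X^*_u-U_u)>0.$$
This sum differs from $\sum_{u\in B}z_u$ by at most $|N_B|+1$, where
$$N_B=\sum_{u\in B}(X^*_u-q^*_u)+\sum_{u\in B}(q^*_u-p_u(Y^0)).$$
Given $\mathcal G$, the first sum has orthogonal terms, so its mean absolute value is at most $\sqrt L=\gamma L$. Lemma 1 bounds the second sums in total. Hence $\mathbb E\sum_B|N_B|\le2\gamma\ell$.

Let $E_B=2\,\mathrm{bad}(B)+|N_B|+1$, where $\mathrm{bad}(B)$ counts the bad vertices of $B$. Then $\mathbb E\sum_BE_B\le7\gamma\ell$. If $\sum_{u\in B}|z_u|>E_B$, every guess in $B$ equals the majority value of its class. Otherwise one of two cases holds.

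(Case i) $E_B\ge\sqrt\gamma L$. By Markov's inequality, such groups cover at most $7\sqrt\gamma\,\ell$ vertices in expectation.

(Case ii) $\sum_{u\in B}|z_u|\le\sqrt\gamma L$. Then at least half the members have $|z_u|\le2\sqrt\gamma$. Each window vertex has this property with probability at most $4\sqrt\gamma$. So such groups cover at most $8\sqrt\gamma\,\ell$ vertices in expectation.

Counting bad and leftover vertices as errors, the expected fraction of errors is at most $15\sqrt\gamma+7\gamma\le22\sqrt\gamma$. Given $\mathcal G$, each guess is an admissible rule in the definition of $\rho_v(U_v)$. Therefore $\mathbb E\bar\rho_w\le22\sqrt\gamma$ for $w$ uniform in $W$.

Finally, $(S_m,W\setminus\{w\},w)$ has the same distribution as $(S_m,W\setminus\{v_{m+\ell}\},v_j)$. Allowing $J$ to contain $v_{m+\ell}$ can only reduce the error. □

### 3.4 From thresholds to parents

Put $K=\kappa^{-1}(1+\log(n/m))$ and $D=\exp(6C_0K/\gamma^2)$.

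**Lemma 6** *For each ordering, late vertex $v$ and seed $y$, there is a decreasing $[0,1]$-valued function $g^y_v$ of the thresholds of at most $D$ predecessors of $v$ outside $S_m$, such that the errors $\alpha_v(y)=\mathbb E_U|q^y_v-g^y_v|$ satisfy*
$$\mathbb E\sum_{v\ \mathrm{late}}\alpha_v(Y)\le2\sqrt\gamma\,n.$$

Proof — Call $u\notin S_m$ *pivotal* for $v$ if $X^y_v$ is nonconstant in $U_u$ with the other thresholds fixed. Let $I_v(y)$ be the expected number of pivotal vertices.

Let $u=v_{i+1}$ with $i\ge m$, and let $v\notin S_i$. By monotonicity and (2), the probability that $u$ is pivotal, given the earlier values $x_{S_i}$, is
$$\mathbb E[X_v\mid x_{S_i},X_u=1]-\mathbb E[X_v\mid x_{S_i},X_u=0]\le\frac2\kappa\operatorname{Cov}(X_u,X_v\mid x_{S_i}).$$
The sum of these covariances over $u,v\notin S_i$ is $\operatorname{Var}(|X|\mid x_{S_i})$. Its expectation is at most the mean square error of the estimator $(n/i)|X_{S_i}|$ of $|X|$. For sampling without replacement, this error is at most
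$$\frac{n^2(n-i)}{4i(n-1)}\le\frac{n(n-i)}{2i}.$$
Since $v_{i+1}$ is uniform outside $S_i$,
$$\mathbb E\sum_{v\notin S_m}I_v(Y)\le\sum_{i=m}^{n-1}\frac n{\kappa i}\le Kn.$$

When $I_v(y)>K/\gamma$, take $g^y_v=0$. These cases contribute at most $\gamma n$ in expectation.

Otherwise round every threshold to $b$ binary digits, as in Bourgain et al. (1992). For a monotone Boolean function of one threshold, the $j$th digit has influence at most $2^{1-j}$. Moreover $X^y_v$ is constant on the cells of a finite grid. So as $b\to\infty$ the rounded function converges to $X^y_v$ in probability, and its total influence is at most $2I_v(y)+o(1)$.

Apply Theorem 2 with $I=3K/\gamma$, $\eta=\gamma/2$ and $b$ large. It gives a set $J$ with $|J|\le D$ and $\mathbb E_U\operatorname{Var}(X^y_v\mid U_J)\le\gamma$. Vertices in $S_m$ or after $v$ can be dropped from $J$. Let
$$g^y_v=\mathbb E_U[q^y_v\mid U_{J\setminus\{v\}}].$$
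This is decreasing, because the thresholds are independent. Integrating $X^y_v-\mathbb E_U[X^y_v\mid U_J]$ over $U_v$ gives $q^y_v-g^y_v$. Hence $\alpha_v(y)\le\sqrt\gamma$. □

A threshold is not observed, and its conditional distribution given $X$ may involve all the earlier variables. The next lemma shows that this costs nothing.

**Lemma 7** *Fix the ordering and a late vertex $v$. Let $X=X^Y$ and $q_v=q^Y_v$ for a random seed $Y$. Let $J_0,J_1$ be sets of predecessors of $v$ outside $S_m$, and let $g(x_{J_0},u_{J_1})$ be bounded and decreasing in $u_{J_1}$. Then, with $J=J_0\cup J_1$,*
$$\mathbb E\operatorname{Var}(q_v\mid X_J)\le\mathbb E\big(q_v-g(X_{J_0},U_{J_1})\big)^2.$$

Proof — Given $X=x$, the thresholds outside $S_m$ are independent. The threshold $U_u$ is uniform on $(0,q_u(x))$ if $x_u=1$, and uniform on $(q_u(x),1)$ if $x_u=0$. In both cases it is stochastically increasing in $q_u(x)$, which is increasing in $x$.

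Therefore, for fixed $x_J$, the function $\bar g(x)=\mathbb E[g\mid X=x]$ is *decreasing* in the remaining coordinates, whereas $q_v(x)$ is *increasing*. Theorem 1 gives $\operatorname{Cov}(q_v,\bar g\mid X_J)\le0$. Consequently
$$\mathbb E\operatorname{Var}(q_v\mid X_J)\le\mathbb E\operatorname{Var}(q_v-\bar g\mid X_J)\le\mathbb E(q_v-\bar g)^2\le\mathbb E(q_v-g)^2.\qquad\square$$

## 4 Directed acyclic approximations

**Theorem 3** *There is an absolute constant $C$ with the following property. Let $P$ be any totally positive distribution on $n\ge3$ binary variables and let $0<\varepsilon\le1$. For each ordering $\pi$ one can choose a directed acyclic graph $G_\pi$ which agrees with $\pi$ and has in-degree at most*
$$d(n,\varepsilon)=(\log n)^{C/\varepsilon^{51}},$$
*so that $\mathbb E\,\Delta(P,G_\pi)\le\varepsilon n$ for uniformly random $\pi$. In particular, some graph of this in-degree has deficiency at most $\varepsilon n$.*

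No attempt has been made to optimize the exponent. Taking $\varepsilon=(\log n)^{-1/60}$ gives deficiency $o(n)$ with $n^{o(1)}$ parents, uniformly in $P$.

Proof — Put $\kappa=\varepsilon^2/16$ and $M=\lceil150/(\kappa\varepsilon)\rceil$.

We first reduce to assumption (2). Obtain $\tilde X$ by reversing each coordinate of $X$ independently with probability $\kappa$. The joint distribution of $(X,\tilde X)$ is a product of factors satisfying the inequality of Definition 1. So the distribution $\tilde P$ of $\tilde X$ is totally positive, and it satisfies (2). For $v\notin J$,
$$H(\tilde X_v\mid\tilde X_J)\ge H(\tilde X_v\mid X_J)\ge H(X_v\mid X_J),$$
while $H(\tilde X)\le H(X)+nh(\kappa)$. By (1), every $G$ therefore has $\Delta(P,G)\le\Delta(\tilde P,G)+\varepsilon n/2$. It is enough to obtain the bound $\varepsilon n/2$ under (2).

We have $1/\gamma=O(\varepsilon^{-12})$ and $\log(R+1)=O(\varepsilon^{-1}\log\log n)$. If (3) fails, then $n\le d(n,\varepsilon)$ for large $C$, and the complete graph agreeing with $\pi$ has deficiency zero. So assume (3).

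Fix $\pi$ and a late vertex $v$. Until further notice, expectations are for this fixed ordering. Write $\bar e_v=\mathbb Ee_v(Y,Y')$ and $\bar\alpha_v=\mathbb E\alpha_v(Y)$.

By averaging, there is $\xi\in[0,1)$ such that the points $\theta_j=(j+\xi)/M$, for $0\le j<M$, satisfy $\sum_j\rho_v(\theta_j)\le M\bar\rho_v$. Let the *level* $\beta(y)$ of a seed be the number of these points below $p_v(y)$. There are at most $M+1$ levels, and seeds of the same level have values of $p_v$ within $1/M$ of each other.

Adding the $M$ rules that attain the $\rho_v(\theta_j)$ gives an estimate $\hat\beta(X_{J_0})$ with
$$J_0\subseteq W,\qquad|J_0|\le ML,\qquad\Pr(\hat\beta\ne\beta(Y))\le M\bar\rho_v.$$

For each level $b$ that occurs, independently draw a representative $y_b$ from the distribution of $Y$ given $\beta(Y)=b$. Let $g$ equal $g_v^{y_b}(U)$ when $\hat\beta=b$, and let $g=0$ if $\hat\beta$ names a level that does not occur. Then $g$ depends on $X_{J_0}$ and, in a decreasing way, on the thresholds of a set $J_1$ with $|J_1|\le(M+1)D$.

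Put $Y^\circ=y_{\beta(Y)}$. The pair $(Y,Y^\circ)$ is independent of $U$, and $Y^\circ$ has the distribution of $Y$. On a level of probability at least $\sqrt\gamma$, the density of $(Y,Y^\circ)$ with respect to independent seeds is at most $1/\sqrt\gamma$. The other levels have total probability at most $(M+1)\sqrt\gamma$. Thus
$$\mathbb E\,e_v(Y,Y^\circ)\le\bar e_v/\sqrt\gamma+(M+1)\sqrt\gamma.$$
Integrating over $U_v$ shows that
$$\mathbb E_U|q^y_v-q^{y'}_v|=\mathbb E_U|X^y_v-X^{y'}_v|=|p_v(y)-p_v(y')|+e_v(y,y').$$
Compare $q^Y_v$ with $q^{Y^\circ}_v$, then with $g^{Y^\circ}_v$, and then with $g$. This gives
$$\mathbb E|q^Y_v-g|\le\frac1M+\frac{\bar e_v}{\sqrt\gamma}+(M+1)\sqrt\gamma+\bar\alpha_v+M\bar\rho_v. \tag{7}$$
Fix representatives for which (7) holds, and set $pa(v)=J_0\cup J_1$. Since $|q^Y_v-g|\le1$, Lemma 7 shows that the right side of (7) also bounds $\mathbb E\operatorname{Var}(q_v\mid X_{pa(v)})$. Give no parents to vertices that are not late. This defines $G_\pi$.

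Now average over $\pi$. By Lemmas 3, 5 and 6, and since $\sqrt\gamma=M^{-2}$,
$$\mathbb E\sum_{v\ \mathrm{late}}\operatorname{Var}(q_v\mid X_{pa(v)})\le(1+10+2+2+22)\frac nM=\frac{37n}M.$$
By the chain rule, a late vertex contributes $\mathbb E\,kl(q_v,\mathbb E[q_v\mid X_{pa(v)}])$ to the deficiency. Any other vertex contributes at most $\log2$. So (1) and (2) give
$$\mathbb E\,\Delta(P,G_\pi)\le\gamma n+\frac{74n}{\kappa M}\le\frac{75n}{\kappa M}\le\frac{\varepsilon n}2.$$

The in-degree is at most $ML+(M+1)D$. By Lemma 1, $K=O(\kappa^{-1}\gamma^{-2}\log(R+1))$. Hence
$$\log D=O(\kappa^{-1}\gamma^{-4}\log(R+1))=O(\varepsilon^{-51}\log\log n),$$
which gives the stated bound. □

### 4.1 Learning directed approximations

Because a random ordering suffices, no search over orientations is needed. In the procedure below, the loss of a table for $v$ given $J$ is the sample average of $-\log Q(x_v\mid x_J)$.

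```
Function find-approx(Data; d; eta): graph with tables;
   begin
      choose a uniformly random ordering of V
      for each vertex v do
         begin
            for each set J of at most d predecessors of v do
               tabulate the sample frequency of v = 1 given J,
               clipped to [eta, 1 - eta]  ;; use 1/2 for empty cells
            keep the set J and table of least loss
         end
      return the chosen parent sets and tables
   end
```

**Theorem 4** *Let $P$ be totally positive, $d=\lceil d(n,\varepsilon/20)\rceil$ and $\eta=\varepsilon^2/100$. From $N=O((2^d+d\log n)/\eta^2)$ independent observations, find-approx returns, with probability at least $4/5$, a directed model $Q$ with $KL(P\|Q)\le\varepsilon n$. It runs in time $Nn^{O(d)}$.*

Proof — By Theorem 3 and Markov's inequality, with probability at least $9/10$ the ordering admits a graph of in-degree at most $d$ and deficiency at most $\varepsilon n/2$.

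There are at most $(n+1)^{d+1}2^{2^{d+1}}$ events that depend on at most $d+1$ variables. By Hoeffding's inequality, with probability at least $9/10$ all their sample frequencies are accurate to within $\eta$. The sample loss of every table with entries in $[\eta,1-\eta]$ is then within $\eta\log(1/\eta)$ of its expected loss.

The procedure minimizes sample loss among these tables. Clipping the true table increases its expected loss by at most $-\log(1-\eta)\le2\eta$. Hence
$$KL(P\|Q)\le\varepsilon n/2+2n\eta(1+\log(1/\eta))\le\varepsilon n.$$
The running time follows by counting parent sets. □

For fixed $\varepsilon$, the time and sample size are quasi-polynomial. The procedure needs neither faithfulness nor a bound on the degree of a generating graph. It finds a model that fits, and does not claim to recover a generating graph.

### 4.2 Relating directed graphs, undirected graphs and chain graphs

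**Theorem 5** *Let $P$ be totally positive and let $d=d(n,\varepsilon)$. There is a distribution $Q$ with $KL(P\|Q)\le\varepsilon n$ which is Markov both to a directed acyclic graph of in-degree at most $d$ and to an undirected graph with at most $nd^2$ edges.*

Proof — Take the graph of Theorem 3 and its moral graph. Moralization leaves at most $nd(d+1)/2$ edges. □

This applies to a totally positive distribution from any undirected graph or chain graph, whatever its chordless cycles and minimal complexes. By Theorem 1 it continues to apply when variables are hidden. The approximating graphs depend on the distribution, and need not be subgraphs of the original graph.

The last two results show the limits of such a statement. First, an error of nearly linear order cannot be avoided with polylogarithmically many parents.

**Theorem 6** *For every $n$ there is a totally positive $P$ such that every directed acyclic graph of in-degree at most $d$ has*
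$$\Delta(P,G)\ge\frac n{3(d+2)}-\log(n+1).$$

Proof — Let $\Theta$ be uniform on $[0,1]$, and given $\Theta$ let the $X_v$ be independent with mean $\Theta$. Then $P(x)=|x|!\,(n-|x|)!/(n+1)!$. This is log-convex in $|x|$, so $P$ is totally positive. For $v\notin J$, (1) gives
$$H(X_v\mid X_J)-H(X_v\mid\Theta)\ge2\,\mathbb E\operatorname{Var}(\Theta\mid X_J)=\frac1{3(|J|+2)}.$$
Also $H(X)-H(X\mid\Theta)\le\log(n+1)$, because $|X|$ is sufficient for $\Theta$. □

Second, total positivity cannot be replaced by bounded degree and bounded interactions. The example is a softened low-density parity-check code (Gallager 1962).

**Theorem 7** *For every sufficiently large multiple $n$ of $1000$, there is a strictly positive undirected model $P$, with degrees and log-potentials bounded by absolute constants, such that every directed acyclic graph of in-degree less than $n/1000$ has $\Delta(P,G)\ge n/20$.*

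Proof — Work over the field of two elements. Let $A$ be a $0.9n\times n$ matrix whose columns are independent sums of $t=201$ independent uniformly chosen unit vectors. If $|w|\ge n/100$, the coordinates of $w^{\mathsf T}A$ are independent, and each equals 1 with probability
$$\tfrac12\big(1-(1-2|w|/(0.9n))^t\big)\ge0.49.$$
For large $n$ we can therefore fix $A$ so that

(i) $|w^{\mathsf T}A|>n/1000$ whenever $|w|\ge n/100$, and

(ii) $|w^{\mathsf T}A|>n/4$ whenever $n/100\le|w|\le n/50$.

Indeed, the two failure probabilities are at most $2^{0.9n}e^{nh(0.001)}(0.51)^{0.999n}$ and $e^{nh(0.02)-2(0.24)^2n}$, and both tend to zero.

For $|T|\le n/4$, let $\Lambda_T$ be the set of $w$ with $|w|<n/100$ for which $w^{\mathsf T}A$ is supported in $T$. By (ii), $\Lambda_T$ is closed under addition. A subspace of dimension $r$ contains a vector of weight at least $r$, so $\dim\Lambda_T<n/100$. Taking $T=\emptyset$ and using (i) shows that $A$ has rank at least $0.89n$.

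Delete the rows of weight greater than $100t$. There are at most $n/100$ of them, so the remaining matrix $A'$ has rank at least $0.88n$. Let $P(x)$ be proportional to $\exp(-1000|A'x|)$. This is Markov to a graph of degree at most $100t^2$.

The logarithm of the normalizing constant is nonnegative and equals $H(X)-1000\,\mathbb E|A'X|$. Hence $\mathbb E|A'X|\le n/1000$, and
$$H(X)\le0.12n\log2+H(A'X)\le0.12n\log2+nh(0.001).$$

Given $G$, let $T$ be the first $n/4$ vertices of an ordering with which it agrees. Call $v\in T$ *checked* if some vector in the row space of $A'$ is 1 at $v$ and is supported in $pa(v)\cup\{v\}$. Such vectors for different $v$ have different last vertices, so they are linearly independent. By (i), they lie in the image of $\Lambda_T$. Thus fewer than $n/100$ vertices are checked.

If $v\in T$ is not checked, linear duality gives $z$ with $A'z=0$, $z_v=1$ and $z_{pa(v)}=0$. Since $P(x+z)=P(x)$, we have $H(X_v\mid X_{pa(v)})=\log2$. Therefore
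$$\Delta(P,G)\ge(0.24-0.12)\,n\log2-nh(0.001)>n/20.\qquad\square$$

## 5 Final Remarks

For binary totally positive distributions, the graphical obstacles to passing between the three frameworks disappear when a small error per variable is allowed, and the resulting models can be taken to be sparse. Several questions remain.

- The paper does not show that the in-degree can be bounded independently of $n$. The dependence on $n$ enters only through the number of seeds needed in Lemma 5. Theorem 6 gives a lower bound only of order $1/\varepsilon$.
- The proof treats binary variables. It is natural to expect a version for ordinal variables with any fixed number of states.
- It is open whether exhaustive search over parent sets can be replaced by a procedure that runs in polynomial time for fixed $\varepsilon$.
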